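# A Golden-Ratio Bound on the Mean Efficiency of Pairwise and Subset Hotelling Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise and subset Hotelling tests add up Hotelling's $T^2$ statistics over groups of covariates, in order to gain power from correlations that the diagonal test ignores. We ask how much they can lose instead. For normal data, we measure efficiency relative to the diagonal test by the ratio of signal-to-noise ratios. This ratio governs asymptotic power when the group size $k$ is small compared with the sample size and no eigenvalue dominates either statistic.

For the sum over all groups of size $k$, the efficiency averaged over the signs of the mean shift is at least $\varphi^{-1/2}=0.786\ldots$, where $\varphi$ is the golden ratio. This holds for every dimension $p$, every $k$ and every positive definite covariance matrix, and no larger constant has that property. For each fixed shift the efficiency is at least $(k+1-1/k)^{-1/2}$, a bound that cannot be raised above $k^{-1/2}$. If pairs are first screened at a fixed population correlation threshold, both guarantees fail. The least efficiency is then of order $p^{-1}$, and the least mean efficiency for shifts with equal magnitudes is of order $p^{-1/2}$.

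## 1 Introduction

Let $X_1,\ldots,X_n$ be independent $N_p(\mu,\Sigma)$ vectors, where $p\ge2$ and $\Sigma$ is positive definite. For a given vector $\mu_0$, consider
$$H_0:\mu=\mu_0\qquad\text{versus}\qquad H_1:\mu\ne\mu_0 .$$
Hotelling's statistic needs the inverse of the sample covariance matrix $S$, which does not exist when $p\ge n$. For a set $I$ of fewer than $n$ covariates, however, one can still compute
$$T_I^2=n(\bar X-\mu_0)_I^T\,S_I^{-1}\,(\bar X-\mu_0)_I ,$$
where the subscript selects a subvector or a principal submatrix. Sums of these statistics do not depend on the units of measurement. Three kinds of sums are in use.

1. **Single covariates.** Summing the squared $t$ statistics gives the diagonal test (Wu et al., 2006; Srivastava and Du, 2008).

2. **All subsets of one size.** The sum over all pairs is the statistic $W_1$ of Hu, Tong and Genton (2024), who credit the composite Hotelling test of Li (2017). The random subspace test of Thulin (2014) is a Monte Carlo version of the sum over all subsets of size $k$.

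3. **Selected subsets.** Feng et al. (2017) sum over disjoint blocks, and Shin et al. (2026) develop a likelihood ratio counterpart. The pairwise Hotelling test of Hu et al. (2024) keeps the pairs whose absolute Kendall correlation exceeds a threshold $\tau_0$, and treats the remaining covariates singly.

The second and third kinds are meant to improve on the first. The comparisons known to us concern particular covariance structures, or give sufficient conditions for a gain. Hu et al. (2024) derive a power function under eigenvalue, mixing and sparsity conditions, and demonstrate gains by simulation. Lopes et al. (2011) give conditions under which one Gaussian random projection beats the diagonal test for spherically distributed shifts, and Thulin (2014) appeals to those results. Perlman (2019) compares individual subsets with the full $T^2$ test. Wang (2026) studies the power lost in estimating the principal directions of a spiked covariance matrix.

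None of these results says how badly a sum of Hotelling statistics can perform relative to the diagonal test. For rank tests relative to the $t$ test, the corresponding question has the classical answers $0.864$ (Hodges and Lehmann, 1956) and $1$ (Chernoff and Savage, 1958). Here it is not clear that any positive bound exists. Inverting a correlated pair magnifies a contrast, and the contrasts from many pairs may all carry the same noise.

We show that a bound exists when all subsets are used, and that screening removes it. The table gives the infimum of the efficiency over covariance matrices. In the first two rows the infimum is also over $p$.

| Statistic | Mean over signs, equal standardized magnitudes | Least favorable shift |
|---|---|---|
| All subsets of size $k$ | at least $\varphi^{-1/2}$, which is the infimum over $k$ | between $(k+1-1/k)^{-1/2}$ and $k^{-1/2}$ |
| All pairs | at least $0.866$ | between $0.632$ and $0.653$ |
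| Screened pairs, fixed $\tau_0\in(0,1)$ | of order $p^{-1/2}$ | of order $p^{-1}$ |

The main step is a sharp bound on the Frobenius norm of the expected projection onto the span of $k$ randomly chosen vectors. Precise spectral results for expected projections are available for sub-Gaussian sketches (Dereziński et al., 2020). Dereziński and Rebrova (2022) point out that such results are lacking for most ways of sampling subsets.

Section 2 treats the one-sample problem, Section 3 transfers the results to two samples, and Section 4 concludes. The proofs are in the appendices.

## 2 One-Sample Test

Let $D=\mathrm{diag}(\Sigma)$, and put
$$R=D^{-1/2}\Sigma D^{-1/2},\qquad \theta=\sqrt n\,D^{-1/2}(\mu-\mu_0),\qquad m=n-1 .$$
We write $\lambda_1(\cdot)\ge\lambda_2(\cdot)\ge\cdots$ for eigenvalues and $\|\cdot\|$ for the Euclidean or Frobenius norm. Throughout, $R$ is an arbitrary positive definite correlation matrix and $\varphi=(1+\sqrt5)/2$.

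### 2.1 Subset Hotelling statistics

Let $P_I$ be the matrix that selects the coordinates in $I$. For $1\le k\le p$, define
$$H_k=\frac{m-k-1}{m}\binom{p-1}{k-1}^{-1}\sum_{|I|=k}T_I^2\qquad(m>k+1),$$
$$Q_k=\binom{p-1}{k-1}^{-1}\sum_{|I|=k}P_I^TR_I^{-1}P_I,\qquad \Lambda_k=R^{1/2}Q_kR^{1/2}.$$
Up to constant factors, $H_1$ is the diagonal statistic, $H_2$ is the all-pairs statistic, and $H_p$ is Hotelling's statistic. Note that $Q_1=I_p$, $\Lambda_1=R$ and $\mathrm{tr}(\Lambda_k)=p$.

Following Hu et al. (2024), let $\mathrm{SNR}_k=\theta^TQ_k\theta/\|\Lambda_k\|$ be the signal-to-noise ratio. For $\theta\neq0$, the efficiency relative to the diagonal test is
$$\mathrm{RE}_k(\theta,R)=\frac{\mathrm{SNR}_k}{\mathrm{SNR}_1}
=\frac{\theta^TQ_k\theta}{\theta^T\theta}\left\{\frac{\mathrm{tr}(R^2)}{\mathrm{tr}(\Lambda_k^2)}\right\}^{1/2}.\tag{2.1}$$
Since we allow arbitrary $R$, we first check that (2.1) describes the actual statistics in this generality.

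**Theorem 2.1.** *(i) If $m\ge k+4$, then $E(H_k)=p+\theta^TQ_k\theta$, and under $H_0$,*
$$2\,\mathrm{tr}(\Lambda_k^2)\le \mathrm{Var}(H_k)\le \frac{m-1}{m-k-3}\,2\,\mathrm{tr}(\Lambda_k^2).$$

*(ii) Suppose that $k=o(m)$ and*
$$\lambda_1(\Lambda_k)=o(\|\Lambda_k\|).\tag{2.2}$$
*Let $z_\alpha$ be the upper $\alpha$ quantile of $N(0,1)$. Then, uniformly in $\theta$,*
$$P\big(H_k>p+z_\alpha\sqrt2\,\|\Lambda_k\|\big)=\Phi\big(-z_\alpha+\mathrm{SNR}_k/\sqrt2\big)+o(1).\tag{2.3}$$

Appendix B.1 contains the proof. When (2.3) holds for both tests, $\mathrm{RE}_k$ is the usual ratio of sample sizes, because $\mathrm{SNR}_k$ is proportional to $n$. Without (2.2), it compares mean shifts measured in null standard deviations. By part (i), the finite-sample version of that comparison is at least $\{(m-k-3)/(m-1)\}^{1/2}\,\mathrm{RE}_k$. We do not address estimation of the critical value.

### 2.2 Efficiency bounds

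For $x\ge0$, let
$$c(x)=\max_{0\le t\le x}\frac{3-2t}{2-2t+t^2}.$$
The identity $\varphi(2-2t+t^2)-(3-2t)=\varphi(t-\varphi^{-2})^2$ shows that $c$ rises from $c(0)=3/2$ to $c(x)=\varphi$ for $x\ge\varphi^{-2}$.

**Theorem 2.2.** *If $j$ divides $k$, then*
$$\mathrm{tr}(\Lambda_k^2)\le c\big(k\lambda_1(\Lambda_j)/p\big)\,\mathrm{tr}(\Lambda_j^2)\le\varphi\,\mathrm{tr}(\Lambda_j^2).\tag{2.4}$$
*In particular, $\mathrm{tr}(\Lambda_k^2)\le\varphi\,\mathrm{tr}(R^2)$ for every $k$. Moreover,*
$$\mathrm{tr}(\Lambda_2^2)\le\tfrac43\,\mathrm{tr}(R^2),\qquad \|\Lambda_k\|\le\Big(1+\frac{k\|R\|}{2p}\Big)\|R\|.\tag{2.5}$$

Appendix B.2 contains the proof. Thus enlarging the subsets can increase the noise only by a universal factor. This leads to our main result.

**Theorem 2.3.** *Let $x=k\lambda_1(R)/p$.*

*(i) For every $\theta\ne0$, with $\varrho=\theta^TR\theta/\theta^T\theta$,*
$$\mathrm{RE}_k(\theta,R)\ge \frac{c(x)^{-1/2}}{1+\frac{k-1}{p-1}(\varrho-1)}\ge\frac{c(x)^{-1/2}}{1+x}.$$

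*(ii) Let $\theta\neq 0$ be random, with $E(\theta_i\theta_j/\theta^T\theta)=0$ for all $i\ne j$. Then*
$$E\{\mathrm{RE}_k(\theta,R)\}\ge c(x)^{-1/2}\ge\varphi^{-1/2}=0.786\ldots,\qquad E\{\mathrm{RE}_2(\theta,R)\}\ge\sqrt3/2 .$$

*(iii) For every $x_0>0$, there is a sequence $(p,k,R)$ with $k\to\infty$, $k=o(p)$ and $x\le x_0$ along which*
$$\frac{\mathrm{tr}(\Lambda_k^2)}{\mathrm{tr}(R^2)}\to c(x_0),\qquad \mathrm{RE}_k(\theta,R)\to c(x_0)^{-1/2}\ \text{ uniformly over }\theta\in\{-1,1\}^p .$$
*Both $R$ and $\Lambda_k$ satisfy (2.2) along this sequence.*

Appendix B.3 contains the proof. Part (ii) covers spherical shifts, and shifts with arbitrary magnitudes and independent symmetric signs. In these cases $E(\varrho)=1$. If $k=o(p)$, part (i) and Markov's inequality therefore give $\mathrm{RE}_k\ge\varphi^{-1/2}-o_p(1)$. Under (2.3), the subset test then needs asymptotically at most $\sqrt\varphi\approx1.272$ times as many observations as the diagonal test.

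Part (iii) shows that $\varphi^{-1/2}$ is the best constant valid for all $k$, even in the asymptotically normal regime. When $k\lambda_1(R)=o(p)$, part (i) gives $\mathrm{RE}_k\ge\sqrt{2/3}-o(1)$ for every shift. Letting $x_0\to0$ in part (iii) shows that this constant is also sharp.

The least favorable matrices come from the birthday problem. They contain many tight clusters of covariates, and all within-cluster contrasts lie in one small space of factors. Whenever a subset contains two members of a cluster, its $T^2$ statistic picks up a factor at full strength. The golden ratio arises from optimizing the share of factors that are also measured directly.

We next impose no condition on either the shift or the spectrum.

**Theorem 2.4.** *For all $1\le k\le p$,*
$$\frac1{\sqrt{k+1-1/k}}\le\inf_{R,\ \theta\ne0}\mathrm{RE}_k(\theta,R)\le\frac1{\sqrt k}.$$
*For pairs,*
$$0.632\ldots=\sqrt{2/5}\le\inf_{p,\,R,\ \theta\ne0}\mathrm{RE}_2(\theta,R)\le\frac{7\sqrt5}{24}=0.652\ldots$$

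Appendix B.4 contains the proof. The examples behind the upper bounds have a dominant eigenvalue, so they concern signal-to-noise ratios rather than (2.3). For pairs, the absence of a dominant eigenvalue rules out any asymptotic loss of power.

**Corollary 2.5.** *Suppose that $k=o(m)$, $\lambda_1(R)=o(\|R\|)$ and $k\|R\|=o(p)$. The last condition is automatic for bounded $k$. Then (2.3) holds for $H_1$ and $H_k$, and the power of $H_k$ is at least that of $H_1$ minus $o(1)$, uniformly in $\theta$.*

This is proved in Appendix B.5.

### 2.3 The effect of screening

For normal data, the absolute Kendall correlation is $\tau_{ij}=(2/\pi)\arcsin|R_{ij}|$. Let $A_1$ be the set of pairs with $\tau_{ij}>\tau_0$, and let $A_2$ be the set of covariates belonging to no such pair. The population weight matrix of Hu et al. (2024), in standardized coordinates, is
$$P_{\mathcal O}=\sum_{I\in A_1}P_I^TR_I^{-1}P_I+\sum_{i\in A_2}P_{\{i\}}^TP_{\{i\}} .$$
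Define $\mathrm{RE}_{\mathcal O}$ as in (2.1), with $P_{\mathcal O}$ and $\Lambda_{\mathcal O}=R^{1/2}P_{\mathcal O}R^{1/2}$ in place of $Q_k$ and $\Lambda_k$. Let $\overline{\mathrm{RE}}_{\mathcal O}$ be its average over $\theta\in\{-1,1\}^p$.

**Theorem 2.6.** *For each $\tau_0\in(0,1)$, there is a constant $C$ such that, for all sufficiently large $p$,*
$$\frac1{3p}\le\inf_{R,\ \theta\ne0}\mathrm{RE}_{\mathcal O}\le\frac Cp,\qquad
\frac1{\sqrt p}\le\inf_R\overline{\mathrm{RE}}_{\mathcal O}\le\frac C{\sqrt p}.$$
*Even among matrices for which the selected pairs are disjoint, $\inf_{R,\theta}\mathrm{RE}_{\mathcal O}\le C/\sqrt p$.*

Appendix B.6 contains the proof. One equicorrelated module among otherwise independent covariates suffices for the first two upper bounds. All three examples violate the eigenvalue condition (C1) of Hu et al. (2024), so they do not contradict the results of that paper.

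## 3 Two-Sample Test

Consider independent samples of sizes $n_1$ and $n_2$ from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, with $H_0:\mu_1=\mu_2$. Let $N=n_1+n_2$, let $S$ be the pooled covariance matrix, and put
$$T_I^2=\frac{n_1n_2}{N}(\bar X-\bar Y)_I^TS_I^{-1}(\bar X-\bar Y)_I,\qquad
\theta=\sqrt{\frac{n_1n_2}{N}}\,D^{-1/2}(\mu_1-\mu_2),\qquad m=N-2 .$$
After rescaling the coordinates, both problems have the form
$$T_I^2=Z_I^TS_I^{-1}Z_I,\qquad Z\sim N_p(\theta,R),\qquad mS\sim W_p(m,R),\tag{3.1}$$
with $Z$ and $S$ independent. Our proofs use only (3.1). Hence every statement in Section 2 holds for two samples, with the same constants.

## 4 Conclusion

Summing Hotelling statistics over all subsets has a mean efficiency of at least $\varphi^{-1/2}$ relative to the diagonal test, whatever the covariance matrix. The efficiency at the least favorable shift is asymptotic to $k^{-1/2}$ as $k$ grows. Restricting the sum to strongly correlated pairs gives up every dimension-free guarantee.

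We have not found the exact constants for a fixed $k\ge2$. The sharpness in Theorem 2.3 requires $k\to\infty$, and Theorem 2.4 leaves a gap of about $0.02$ for pairs.

## Appendix A: Some preliminary results

Let $v_1,\ldots,v_p$ be the columns of $R^{1/2}$. They are unit vectors with Gram matrix $R$. The matrix $\Pi_I=R^{1/2}P_I^TR_I^{-1}P_IR^{1/2}$ is the orthogonal projection onto $\mathrm{span}\{v_i:i\in I\}$. For a uniformly random subset $I$ of size $k$,
$$(k/p)\Lambda_k=E(\Pi_I).\tag{A.1}$$
Any other vectors with Gram matrix $R$ give the same nonzero eigenvalues of $E(\Pi_I)$.

We use two classical facts (Marshall et al., 2011).

- *Ky Fan's principle.* For symmetric $X$, the maximum of $\mathrm{tr}(FX)$ over orthogonal projections $F$ of rank $s$ is $\sum_{i\le s}\lambda_i(X)$.
- *The Tomić–Weyl inequality.* If two nonincreasing sequences satisfy $\sum_{i\le s}x_i\le\sum_{i\le s}y_i$ for every $s$, then $\sum_i\psi(x_i)\le\sum_i\psi(y_i)$ for every continuous, convex, nondecreasing $\psi$.

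The first lemma is a special case of an inequality used for coordinate descent by Qu et al. (2016).

**Lemma 1.** *For $\theta\ne0$ and $\varrho=\theta^TR\theta/\theta^T\theta$,*
$$\frac{\theta^TQ_k\theta}{\theta^T\theta}\ge\Big\{1+\frac{k-1}{p-1}(\varrho-1)\Big\}^{-1}\ge\Big\{1+\frac{(k-1)\lambda_1(R)}p\Big\}^{-1}.$$

*Proof.* For every real $s$, we have $\theta_I^TR_I^{-1}\theta_I\ge2s\,\theta_I^T\theta_I-s^2\theta_I^TR_I\theta_I$. Summing over $I$ gives
$$\frac{\theta^TQ_k\theta}{\theta^T\theta}\ge2s-s^2\Big\{1+\frac{k-1}{p-1}(\varrho-1)\Big\}.$$
The expression in braces is positive, and maximizing over $s$ gives the first inequality. The second follows from $(\varrho-1)/(p-1)\le\varrho/p\le\lambda_1(R)/p$. $\square$

Now let $k=\ell j$ with $\ell$ an integer, and put
$$b_i=\frac kp\lambda_i(\Lambda_k),\qquad t_i=\frac kp\lambda_i(\Lambda_j),\qquad f(t)=1-(1-t/\ell)^\ell .$$
By (A.1), $b_i\in[0,1]$, $t_i\in[0,\ell]$ and $\sum_i b_i=\sum_i t_i=k$. Bonferroni's inequalities give
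$$t-\frac{\ell-1}{2\ell}\,t^2\le f(t)\le t\qquad(0\le t\le\ell).\tag{A.2}$$

The next proof uses the second-moment map of the randomized Kaczmarz method (Agaskar et al., 2014). The case $r=p$ corresponds to the rate of Strohmer and Vershynin (2009). The bound (A.4) is a matrix relative of the walk-counting inequality in Fiol and Garriga (2009).

**Lemma 2.** *For $1\le r\le p$, we have $\sum_{i\ge r}b_i\ge\sum_{i\ge r}f(t_i)$.*

*Proof.* Draw $\ell$ independent uniform subsets $J_1,\ldots,J_\ell$ of size $j$. Enlarge their union uniformly at random to a set $I$ of size $k$. By symmetry, $I$ is uniform.

Let $G=(I_p-\Pi_{J_1})\cdots(I_p-\Pi_{J_\ell})$. Each factor fixes the range of $I_p-\Pi_I$ pointwise, so
$$I_p-\Pi_I=G(I_p-\Pi_I)G^T\preceq GG^T .$$
Define $\mathcal L(X)=E\{(I_p-\Pi_{J_1})X(I_p-\Pi_{J_1})\}$. Taking expectations gives
$$I_p-(k/p)\Lambda_k\preceq\mathcal L^\ell(I_p).\tag{A.3}$$

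The map $\mathcal L$ preserves the positive semidefinite order and is self-adjoint for the trace inner product. Let $u_1\ge\cdots\ge u_p\ge0$ be the eigenvalues of $U=\mathcal L(I_p)=I_p-(j/p)\Lambda_j$. For orthogonal projections $F$ and $F'$ of ranks $s$ and $s'$,
$$\mathrm{tr}\{F\mathcal L(F')\}\le\min\{\mathrm{tr}(FU),\mathrm{tr}(F'U)\}\le\sum_{i\le\min(s,s')}u_i .$$

Any $X\succeq0$ can be written as $\sum_{s'}\{\lambda_{s'}(X)-\lambda_{s'+1}(X)\}F'_{s'}$, where $F'_{s'}$ is an orthogonal projection of rank $s'$ and $\lambda_{p+1}(X)=0$. Hence, by Ky Fan's principle,
$$\sum_{i\le s}\lambda_i\{\mathcal L(X)\}\le\sum_{i\le s}u_i\lambda_i(X).$$
By summation by parts, the right side is a nonnegative combination of partial sums of the $\lambda_i(X)$. Induction on $\ell$ therefore gives
$$\sum_{i\le s}\lambda_i\{\mathcal L^\ell(I_p)\}\le\sum_{i\le s}u_i^\ell\qquad(1\le s\le p).\tag{A.4}$$
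Since $u_i^\ell=1-f(t_{p+1-i})$, the lemma follows from (A.3) and (A.4). $\square$

**Lemma 3.** *For $w\in[0,1]$, let $g_w(b)=\max\{b^2-(1+w)b,\,-w\}$. Then*
$$\sum_ib_i^2\le(1+w)k+\sum_ig_w\{f(t_i)\}.\tag{A.5}$$

*Proof.* The function $g_w$ is convex. On $[0,1]$ it equals $(1-b)(w-b)_+-w$, so it is nonincreasing there. Apply Lemma 2 and the Tomić–Weyl inequality to the numbers $1-b_i$ and $1-f(t_i)$. This gives $\sum_ig_w(b_i)\le\sum_ig_w\{f(t_i)\}$. Finally, $b_i^2\le(1+w)b_i+g_w(b_i)$ and $\sum_ib_i=k$. $\square$

## Appendix B: Proofs of the results in Section 2

### B.1 Proof of Theorem 2.1

We work in the form (3.1). For fixed $a\ne0$ and $|I|=k$, the variable $m\,a^TR_I^{-1}a/a^TS_I^{-1}a$ is $\chi^2_{m-k+1}$ (Muirhead, 1982, Section 3.2). Consequently,
$$\frac{m-k-1}{m}\,\frac{a^TS_I^{-1}a}{a^TR_I^{-1}a}\quad\text{has mean }1\text{ and variance }\frac2{m-k-3}.\tag{B.1}$$

**Part I: Moments.** By (B.1), $E(H_k\mid Z)=Z^TQ_kZ$. This gives the mean and the lower bound on the variance. Under $H_0$, (B.1) also shows that $F_I=(m-k-1)T_I^2/m$ has variance $2k(m-1)/(m-k-3)$.

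Fix subsets $I$ and $J$ of size $k$, with canonical correlations $\rho_1,\ldots,\rho_k\in[0,1]$. Then $\sum_l\rho_l^2=\mathrm{tr}(\Pi_I\Pi_J)$. By linear invariance, under $H_0$ we may write $F_I=F(Y)$ and $F_J=F(Y')$ for one function $F$. Here $Y$ and $Y'$ are $(m+1)\times k$ standard normal matrices. Their pairs of corresponding entries are independent bivariate normal vectors, with correlation $\rho_l$ in column $l$.

Expanding $F$ in Hermite polynomials, as in Lancaster (1957), gives
$$\mathrm{Cov}(F_I,F_J)=\sum_{\nu\ne0}\gamma_\nu\prod_l\rho_l^{\nu_l},\qquad\gamma_\nu\ge0,\qquad\sum_{\nu\ne0}\gamma_\nu=\mathrm{Var}(F_I),$$
where $\nu_l$ is the total degree in column $l$. The function $F$ is invariant under sign changes and permutations of the columns. Thus only even $\nu_l$ occur, and $\gamma_\nu$ is symmetric in the entries of $\nu$. For such $\nu$, we have $\prod_l\rho_l^{\nu_l}\le\sum_l\nu_l\rho_l^2/\sum_l\nu_l$. Using the symmetry,
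$$\mathrm{Cov}(F_I,F_J)\le k^{-1}\,\mathrm{Var}(F_I)\,\mathrm{tr}(\Pi_I\Pi_J).$$
Summing over $I$ and $J$ gives the upper bound.

**Part II: Power.** Write $Z=R^{1/2}(y+\xi)$, where $\xi\sim N_p(0,I_p)$. Then $H_k=(y+\xi)^T\hat\Lambda(y+\xi)$, where $\hat\Lambda\succeq0$ depends only on $S$ and has mean $\Lambda_k$. Put $\sigma=\sqrt2\|\Lambda_k\|$ and $h=y^T\Lambda_ky/\sigma=\mathrm{SNR}_k/\sqrt2$. By Part I,
$$2E\|\hat\Lambda-\Lambda_k\|^2\le E\{\xi^T(\hat\Lambda-\Lambda_k)\xi\}^2\le\frac{k+2}{m-k-3}\,\sigma^2=o(\sigma^2).$$
Hence $\xi^T\hat\Lambda\xi=\xi^T\Lambda_k\xi+o_p(\sigma)$, and (2.2) gives $\lambda_1(\hat\Lambda)=o_p(\sigma)$.

By (B.1) and Minkowski's inequality, $y^T\hat\Lambda y=\sigma h\{1+o_p(1)\}$. Given $S$, the cross term $y^T\hat\Lambda\xi$ is centered normal with variance at most $\lambda_1(\hat\Lambda)\,y^T\hat\Lambda y$. Therefore, along any sequence of shifts,
$$\frac{H_k-p}{\sigma}=\frac{\xi^T\Lambda_k\xi-p}{\sigma}+h+o_p(1+h).$$
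The first term on the right tends to $N(0,1)$ by (2.2) and Lyapunov's theorem. Passing to subsequences on which $h$ converges in $[0,\infty]$ proves (2.3) uniformly. $\square$

### B.2 Proof of Theorem 2.2

We have $\mathrm{tr}(\Lambda_k^2)/\mathrm{tr}(\Lambda_j^2)=\sum_ib_i^2/\sum_it_i^2$. Since $\sum_it_i=k$, inequality (A.5) reads
$$\sum_ib_i^2\le\sum_i\max\big[f(t_i)^2+(1+w)\{t_i-f(t_i)\},\ (1+w)t_i-w\big].\tag{B.2}$$
Take $c=c(t_1)$ and $w=2c-3\in[0,1]$. By (A.2), the first entry of the maximum is at most $\{1+(1+w)/2\}t_i^2=ct_i^2$. The second is at most $ct_i^2$ exactly when $3-2t_i\le c(2-2t_i+t_i^2)$, which holds by the definition of $c$. This proves (2.4).

For $k=2$ and $j=1$, take $w=1/3$. The first entry is at most $4t_i^2/3$ because $t-f(t)=t^2/4$. So is the second, because $(2t_i-1)^2\ge0$. This proves the first bound in (2.5).

Finally, let $j=1$ and $\Delta=k-\sum_if(t_i)$. By (A.2), $0\le\Delta\le\|t\|^2/2$, where $t=(t_1,\ldots,t_p)$. Lemma 2 gives
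$$\sum_{i\le s}b_i\le\Delta+\sum_{i\le s}f(t_i)\qquad(1\le s\le p).\tag{B.3}$$
Apply the Tomić–Weyl inequality to $b=(b_1,\ldots,b_p)$ and $(f(t_1)+\Delta,f(t_2),\ldots,f(t_p))$. It yields $\|b\|\le\|t\|+\|t\|^2/2$. Since $\|t\|=k\|R\|/p$, this is the second bound in (2.5). $\square$

### B.3 Proof of Theorem 2.3

Part (i) combines Lemma 1 with (2.4). Under the assumption of part (ii), $E(\varrho)=1$. Lemma 1 and Jensen's inequality then give $E(\theta^TQ_k\theta/\theta^T\theta)\ge1$, and part (ii) follows from Theorem 2.2.

For part (iii), fix $t\in(0,\min\{x_0,\varphi^{-2}\})$ and $\delta>0$.

**Step 1: A birthday calculation.** Let $q$ be a large integer and $d=\lceil2(1-t+\delta)q^3\rceil$. Consider cells $h=1,\ldots,d+q$, with weights $\omega_h=1/q$ for $h\le d$ and $\omega_h=t$ for $h>d$. For nonnegative integers $N_h$, put
$$Y=\sum_{h\le d}(N_h-1)_++\sum_{h>d}N_h .$$
Let the $N_h$ be independent Poisson variables with means $\omega_h$. For $h\le d$, as $q\to\infty$,
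$$E(N_h-1)_+\sim1/(2q^2),\qquad E(N_h-1)_+^2\le E\{N_h(N_h-1)\}=1/q^2 .$$
Thus $E(Y)\sim(1+\delta)q$ and $\mathrm{Var}(Y)=O(q)$, so $P(Y\ge q)\to1$. The same holds with any one term of the first sum omitted.

Define $\pi_h=P(N_h\ge1,\,Y\ge q)$ for $h\le d$, and $\pi_h=P(Y\ge q)$ for $h>d$. Then $\pi_h\sim1/q$ in the first case, by independence, and $\pi_h\to1$ in the second. Hence
$$\sum_h\pi_h^2\sim(3-2t+2\delta)q,\qquad\sum_h\omega_h^2\sim(2-2t+t^2+2\delta)q.\tag{B.4}$$
Now fix $q>1/t$.

**Step 2: Types of covariates.** Let $e_1,\ldots,e_{d+q}$ be orthonormal, and let $V$ be the span of the last $q$ of them. To each cell $h$ attach $L$ unit vectors, called types:
$$u_{hl}=\frac{e_h+g_{hl}}{\|e_h+g_{hl}\|},\qquad g_{hl}\in V,\quad\|g_{hl}\|\le\eta<1,\quad l=1,\ldots,L .$$
For almost every choice of the $g_{hl}$, the following property holds.

> If a set of types has $N_h$ members from cell $h$ and $Y\ge q$, then its span contains $V$ and every $e_h$ with $N_h\ge1$.

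To see this, pick a reference type $l_h$ in each occupied cell $h\le d$. The span contains $g_{hl}-g_{hl_h}$ for each other chosen type in these cells. It also contains $e_h+g_{hl}$ for each chosen type with $h>d$. These are $Y$ vectors in $V$, and each involves a free vector $g_{hl}$ that appears in none of the others. The determinant of any $q$ of them is therefore a nonzero polynomial in the $g_{hl}$. Outside finitely many null sets they span $V$, and the claim about $e_h$ follows. Fix such a choice.

**Step 3: The correlation matrix.** Take $k=M$ and $p=M^3$, with $M$ large, and let $0<\varepsilon<1$. Let $z_1,\ldots,z_p$ be orthonormal and orthogonal to all the $e_h$. Assign $\lfloor\omega_hM^2/L\rfloor$ indices $i$ to each type $u_{hl}$, and for these indices put
$$v_i=\sqrt{1-\varepsilon^2}\,u_{hl}+\varepsilon z_i .$$
For all remaining indices put $v_i=z_i$. The Gram matrix $R$ is a correlation matrix with $R\succeq\varepsilon^2I_p$.

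We take limits in the order $M\to\infty$, $\varepsilon\to0$, $\eta\to0$, $L\to\infty$.

The $z_i$ contribute to $(k/p)R$ a diagonal matrix of norm at most $k/\sqrt p\to0$. As $M\to\infty$, the nonzero eigenvalues of the remaining part converge to those of $(1-\varepsilon^2)\sum_{h,l}(\omega_h/L)u_{hl}u_{hl}^T$. Thus, in the iterated limit,
$$(k/p)^2\,\mathrm{tr}(R^2)\to\sum_h\omega_h^2,\qquad k\lambda_1(R)/p\to t<x_0.\tag{B.5}$$

Let $I$ be a uniform subset of size $k$. As $M\to\infty$, the numbers of indices of the various types in $I$ converge to independent Poisson variables with means $\omega_h/L$. As $L\to\infty$, the numbers of distinct types met in the cells then converge in law to the $N_h$ of Step 1.

Suppose that $e_h$ lies in the span of the types met by $I$. Replace each type in its expansion by one corresponding $v_i$ with $i\in I$. This shows that $\|e_h-\Pi_Ie_h\|\le C\varepsilon$. The constant does not depend on $M$ or $\varepsilon$, because there are finitely many sets of types.

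By Step 2, the iterated lower limit of $e_h^TE(\Pi_I)e_h$ is therefore at least $\pi_h$. From (A.1),
$$\liminf\,(k/p)^2\,\mathrm{tr}(\Lambda_k^2)\ge\sum_h\pi_h^2.\tag{B.6}$$

**Step 4: The efficiency.** Only $O(M^2)=o(p)$ indices have been assigned a type. The matrix $Q_k$ is block diagonal, equals the identity on the other indices, and satisfies $0\preceq Q_k\preceq\varepsilon^{-2}I_p$. Hence $\theta^TQ_k\theta/p\to1$ as $M\to\infty$, uniformly over $\theta\in\{-1,1\}^p$.

Now let $q\to\infty$ and then $\delta\to0$, and let $t$ approach a maximizer in the definition of $c(x_0)$. By (B.4)–(B.6) and the upper bound (2.4), a diagonal sequence has $\mathrm{tr}(\Lambda_k^2)/\mathrm{tr}(R^2)\to c(x_0)$. The limit of $\mathrm{RE}_k$ follows.

Finally, $(k/p)R$ and $(k/p)\Lambda_k$ have eigenvalues at most $1$, while their squared norms grow like $q$. Both therefore satisfy (2.2). $\square$

### B.4 Proof of Theorem 2.4

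The case $k=1$ is trivial. For $k\ge2$, use Appendix A with $j=1$, and put
$$K=k+1-1/k,\qquad\kappa=1+(k-1)t_1/k .$$
Lemma 1 gives $\theta^TQ_k\theta\ge\theta^T\theta/\kappa$. For the lower bound it therefore suffices to prove
$$\sum_ib_i^2\le\frac K{\kappa^2}\sum_it_i^2.\tag{B.7}$$

**Part I: Two consequences of Lemma 3.** Call $(w,u)\in(0,1)\times(0,k]$ *admissible* if
$$w+g_w\{f(t)\}\le w(1-t/u)^2\qquad(0\le t\le k).\tag{B.8}$$
The left side is nonnegative and nonincreasing, so for an admissible pair it vanishes when $t\ge u$. In particular, increasing $u$ preserves admissibility.

Let $u_w=2w/(1+w)$. By (A.2),
$$f(t)^2-(1+w)f(t)\le-(1+w)t+\Big\{1+(1+w)\frac{k-1}{2k}\Big\}t^2 .$$
Comparing coefficients shows that $(w,u_w)$ is admissible whenever
$$(1-w)^2\ge2w(1+w)(k-1)/k.\tag{B.9}$$
In that case, (A.5) and (B.8) give
$$\sum_ib_i^2\le(w/u_w^2)\sum_it_i^2.\tag{B.10}$$

Next, let $(w,u)$ be any admissible pair with $u\le t_1$. In (A.5), use $g_w\{f(t_1)\}=-w$, and apply (B.8) for $i\ge2$. This gives
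$$\sum_ib_i^2\le\frac w{u^2}\Big(\sum_it_i^2-\Gamma\Big),\qquad
\Gamma=t_1^2+2u(k-t_1)-\Big(\frac kw+k-1\Big)u^2.\tag{B.11}$$

Consider the choice $w=1/K$ and $u=\kappa/K$, for which $w/u^2=K/\kappa^2$. The relation $(k^2+k-1)u=k+(k-1)t_1$ gives $\Gamma=(t_1-ku)^2\ge0$. It also shows that $u\le t_1$ if and only if $u\ge1/k$. We obtain the following criterion:
$$\text{(B.7) holds if }(1/K,u_0)\text{ is admissible for some }u_0\in[1/k,\ \kappa/K].\tag{B.12}$$

**Part II: The case $k\ge3$.** For $w=1/K$, condition (B.9) becomes $(k-1)(k+1)^2\ge2(k^2+2k-1)$, which holds. Also $u_w=2/(K+1)\ge1/k$. If $\kappa/K\ge u_w$, apply (B.12). Otherwise $w/u_w^2\le K/\kappa^2$, and (B.10) gives (B.7).

**Part III: The case $k=2$.** Now $K=5/2$ and $f(t)=t-t^2/4$. The pair $(1/3,1/2)$ is admissible by (B.9). The pair $(2/5,7/12)$ is also admissible, because for $0\le t\le2$,
$$\begin{aligned}
\tfrac25\big(1-\tfrac{12}7t\big)^2-\big\{\tfrac25+f(t)^2-\tfrac75f(t)\big\}
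&=t\big(\tfrac1{35}-\tfrac{171}{980}t+\tfrac12t^2-\tfrac1{16}t^3\big)\\
&\ge t\big(\tfrac1{35}-\tfrac15t+\tfrac38t^2\big)\ge0 .
\end{aligned}$$
The last quadratic has discriminant $1/25-3/70<0$.

If $\kappa\le\sqrt{15/8}$, then $K/\kappa^2\ge4/3$, and (2.5) gives (B.7). If $\kappa\ge35/24$, apply (B.12) with $u_0=7/12$.

In the remaining range, take $w=1/3$ and $u=\kappa\sqrt{2/15}$. Then $w/u^2=K/\kappa^2$ and $1/2\le u<0.54<t_1$, so (B.11) applies. With $a=\kappa-1=t_1/2\le11/24$,
$$\Gamma=4a^2+4\sqrt{2/15}\,(1-a^2)-\tfrac{14}{15}(1+a)^2\ge4a^2+1.46(1-a^2)-\tfrac{14}{15}(1+a)^2 .$$
The last expression decreases on $[0,11/24]$ and exceeds $0.008$ at $a=11/24$. This completes the proof of (B.7).

**Part IV: Upper bounds.** Let $V$ be a $k\times p$ matrix with unit columns, any $k$ of which are linearly independent, and let $R_0=V^TV$. We have $\mathrm{tr}(\Lambda_k^2)=\mathrm{tr}\{(Q_kR)^2\}$, and $Q_k$ involves only inverses of $k\times k$ principal submatrices. Hence $\mathrm{RE}_k$ extends continuously to $R_0$, which is a limit of positive definite correlation matrices.

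At $R_0$ we have $VQ_kV^T=(p/k)I_k$, so $\mathrm{tr}(\Lambda_k^2)=p^2/k$. Let all columns of $V$ tend to a unit vector $y$, and take $\theta=V^Ty$. Then $\theta^TQ_k\theta=p/k$, $\theta^T\theta\to p$ and $\|R_0\|\to p$. Thus $\mathrm{RE}_k\to k^{-1/2}$.

For $k=2$, split the columns equally into two groups that tend to two unit vectors at angle $\pi/3$. Take $\theta=(1,\ldots,1)^T$, so that $\theta_I^TR_I^{-1}\theta_I=2/(1+R_{ij})$ for $I=\{i,j\}$. This tends to $1$ within groups and to $4/3$ between groups. Letting $p\to\infty$ gives $\theta^TQ_2\theta/p\to7/12$ and $\|R_0\|^2/p^2\to5/8$. Therefore $\mathrm{RE}_2\to(7/12)\sqrt{5/4}=7\sqrt5/24$. $\square$

### B.5 Proof of Corollary 2.5

Since $\|R\|^2\le p\lambda_1(R)$, we have $\|R\|/p\le\lambda_1(R)/\|R\|\to0$. This proves the assertion about bounded $k$.

With $j=1$, the assumptions say that $\|t\|\to0$ and $t_1=o(\|t\|)$. Lemma 1 gives $\Lambda_k\succeq R/(1+t_1)$, so $\|b\|\ge\|t\|/(1+t_1)$. By (B.3), $b_1\le t_1+\|t\|^2/2=o(\|b\|)$. Hence (2.2) holds for $\Lambda_k$, and Theorem 2.1 applies to both tests.

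Lemma 1 and (2.5) give $\mathrm{RE}_k\ge\{(1+t_1)(1+\|t\|/2)\}^{-1}\to1$, uniformly in $\theta$. The power comparison now follows from (2.3). $\square$

### B.6 Proof of Theorem 2.6

**Part I: Lower bounds.** Every $2\times2$ correlation matrix has eigenvalues at most $2$, so $P_{\mathcal O}\succeq I_p/2$. Also $0\preceq\Lambda_{\mathcal O}\preceq(p-1)\Lambda_2+R$. By (2.5), $\|\Lambda_{\mathcal O}\|\le(3/2)p\|R\|$. Hence $\mathrm{RE}_{\mathcal O}\ge1/(3p)$.

Next,
$$\overline{\mathrm{RE}}_{\mathcal O}=\frac{\mathrm{tr}(P_{\mathcal O})}{p}\,\frac{\|R\|}{\|\Lambda_{\mathcal O}\|},\qquad
\mathrm{tr}(P_{\mathcal O})\ge2|A_1|+|A_2|=\mathrm{tr}(\Lambda_{\mathcal O})\ge\|\Lambda_{\mathcal O}\|.$$
Since $\|R\|\ge\sqrt p$, we obtain $\overline{\mathrm{RE}}_{\mathcal O}\ge p^{-1/2}$.

**Part II: One module.** Fix $r\in(\sin(\pi\tau_0/2),1)$. Let $q$ covariates have common correlation $r$, and let the other $p-q$ be independent of everything else. Exactly the pairs within the module are selected. The indicator vector of the module is an eigenvector of both $R$ and $P_{\mathcal O}$, which gives
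$$\|\Lambda_{\mathcal O}\|\ge\frac{(q-1)\{1+(q-1)r\}}{1+r}\ge\frac{r(q-1)^2}2 .$$
Also $\|R\|^2\le p+q^2$ and $\mathrm{tr}(P_{\mathcal O})\le p+q^2/(1-r^2)$.

Taking $q=p-1$, with $\theta$ supported on the remaining covariate, gives $\mathrm{RE}_{\mathcal O}=O(1/p)$. Taking $q=\lceil\sqrt p\,\rceil$ gives $\overline{\mathrm{RE}}_{\mathcal O}=O(p^{-1/2})$.

**Part III: Disjoint pairs.** Let $q=\lfloor(p-1)/2\rfloor$ and $\varepsilon^2=p^{-1/2}$. With $e_0,\ldots,e_q$ orthonormal, take the $2q$ vectors $\sqrt{1-\varepsilon^2}\,e_h\pm\varepsilon e_0$ for $h=1,\ldots,q$. Complete them with $p-2q$ orthonormal vectors orthogonal to all of these.

For large $p$, exactly the $q$ displayed pairs are selected. The span of each pair contains $e_0$, so $\|\Lambda_{\mathcal O}\|\ge q$. Meanwhile $\|R\|^2\le2p+p^2\varepsilon^4=3p$. A shift supported on an unpaired covariate therefore has $\mathrm{RE}_{\mathcal O}\le\sqrt{3p}/q$.

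Replacing $R$ by $(1-\eta)R+\eta I_p$, with $\eta>0$ small, makes it positive definite. This leaves the selection unchanged and alters the efficiency by an arbitrarily small amount. $\square$
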